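# Depth Thresholds for Independence in Random ReLU Networks with Applications to Adaptive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Parameter convergence in neural adaptive control requires the last hidden layer to consist of linearly independent functions. This holds almost surely for one random layer, but it can fail in deep ReLU networks. This paper finds the depth at which it fails, for networks with Gaussian weights, biases in the first layer only, input dimension $n$, and width $m$, where $\log m\ll n\ll m/\log m$. The threshold is determined up to constant factors throughout this range. For $m=n^a$ with $a>3/2$, it is sharp and asymptotic to $\frac{3\pi}{2}\sqrt{n/a}$. For $1<a\le3/2$, it has order $(m/\log m)^{1/3}$. Beyond the threshold, with high probability some neuron vanishes on all of $\mathbb R^n$, so no trajectory is persistently exciting. For growing depths $L$ far below the threshold, the shortest orbit that is chosen without seeing the weights and is exciting with high probability has length $m^{(2/(9\pi^2)+o(1))L^2}$.**

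## I. Introduction

Adaptive controllers often model an unknown nonlinearity as $\Theta\Phi(x)$, where $\Phi$ is a hidden layer of a neural network with fixed random weights. The matrix $\Theta$ can be identified only if the entries of $\Phi$ are linearly independent. Lamperski [1] proved that this holds almost surely for one hidden layer and most common activations. Remark 3 of [1] observes that it fails with positive probability for multi-layer Gaussian ReLU networks. That leaves open whether failure is rare or typical, and how deep a network can safely be.

We study the network

$$h_0(x)=\begin{bmatrix}x\\1\end{bmatrix},\qquad h_\ell=G_\ell\circ h_{\ell-1},\qquad G_\ell(y)=\sqrt{2/m}\,(W_\ell y)_+ . \tag{1}$$

Here $x\in\mathbb R^n$, and each $W_\ell$ has $m$ rows and independent standard Gaussian entries. The first layer has Gaussian biases. The others have none, as in the usual initialization [2]. The regressor is $\Phi=h_{L+1}=[g_1\ \cdots\ g_m]^\top$ with $L\ge1$. All limits are taken as $m,n\to\infty$ with

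$$\log m\ll n\ll m/\log m. \tag{2}$$

The main result, Theorem 2, shows that $g_1,\dots,g_m$ lose linear independence at a depth of order $L_*=\min\{L_1,L_2\}$, where

$$L_1=\frac{3\pi}{2}\sqrt{\frac{n\log(n/\log m)}{\log m}},\qquad L_2=\Big(\frac{m}{\log m}\Big)^{1/3}. \tag{3}$$

When $L_1\ll L_2$, the transition occurs at $(1+o(1))L_1$. The scale $L_1$ is the one suggested by the infinite-width kernel. The scale $L_2$ is a finite-width effect: deep layers merge inputs, so that the network eventually forgets its input dimension. Both come from Theorem 1, which determines the Gaussian width of the normalized range of $h_L$ for $L\le m^{2/5}$. The same estimates determine how long an orbit must be to excite the network.

Independence at arbitrary depth was studied for generic analytic activations in [3], and excitation conditions for one ReLU layer were given in [4]. The works [5], [6] bound the probability that an entire ReLU network dies, which requires depth exponential in $m$. The tendency of individual deep neurons to be always on or always off was observed in [7]. For two fixed inputs, the angle between their images is well understood, at infinite width [8], [9] and at finite width [10]; see also [11]. Uniform estimates over low-dimensional manifolds, for widths polynomially large in the depth, appear in [12]. Deciding whether a neuron vanishes requires control of all inputs at once. When $nL\gg m$, a union bound over two-point estimates cannot provide it.

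The main tool is a comparison between a ReLU layer and a linear layer. It is proved one neuron at a time, like the contraction principle [13], but it loses no constant factor and so can be iterated. We also use sign symmetries in the manner of [14], [15], and Tsirelson's formula for intrinsic volumes of Gaussian images [16].

Section II proves the independence results, Section III applies them to persistence of excitation, and Section IV concludes.

*Notation:* We write $t_\pm=\max\{\pm t,0\}$ and $d=n+1$. Maxima and minima are denoted by $\vee$ and $\wedge$, and $a\ll b$ means $a/b\to0$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $m$ is assumed large. The vector $\gamma$ is standard Gaussian. A layer with fresh weights is denoted by $G$, its rows by $w_i^\top$, and a composition of $t$ independent layers by $G^t$. Images of finite sets are counted with multiplicity. "With high probability" (w.h.p.) means with probability tending to 1.

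## II. Linear Independence of Deep ReLU Networks

### A. Gaussian Widths

The *Gaussian width* of a bounded set $Q$, and its smoothed version for a finite set $S$, are

$$\omega(Q)=\mathbb E\sup_{y\in Q}\gamma^\top y,\qquad F_\beta(S)=\frac1\beta\,\mathbb E\log\sum_{y\in S}e^{\beta\gamma^\top y}.$$

Note that $\omega(S)\le F_\beta(S)\le\omega(S)+\beta^{-1}\log|S|$, and that $F_\beta(aS)\le aF_\beta(S)$ for $a\ge1$. We use Gaussian concentration and the following standard facts [13], [17].

**(G1)** (Sudakov–Fernique; see [18] for $F_\beta$.) Neither $\omega$ nor $F_\beta$ increases when pairwise distances decrease. A set of $N$ points with all distances at most $r$ has $\omega\le r\sqrt{\log N}$. If all distances are at least $r$, then $\omega\ge cr\sqrt{\log N}$, and $c$ may be replaced by $1-o(1)$ as $N\to\infty$. Hence, for $H\ge1$, any $Q$ has a partition into at most $e^H$ sets of diameter at most $C_0\omega(Q)/\sqrt H$, where $C_0\ge1$ is absolute.

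**(G2)** (Dudley.) Suppose $\operatorname{diam}Q\le r_0$, $H\geq 1$, and for each $j\ge1$ the set $Q$ has a partition into at most $e^{2^jH}$ sets of diameter at most $r_j$. Then $\omega(Q)\le C\sum_{j\ge0}r_j\sqrt{2^jH}$.

**(G3)** (Gordon.) For sets $Q,U$ of unit vectors, $\mathbb E\inf_{y\in Q}\sup_{u\in U}u^\top Wy\ge\omega(U)-\omega(Q)$. The set $U$ of nonnegative unit vectors in $\mathbb R^m$ has $\omega(U)\ge\sqrt{m/2}-C$. So, by concentration, with probability at least $1-m^{-2}$,

$$\inf_{y\in Q}\|G(y)\|\ge1-C(\omega(Q)+\log m)/\sqrt m. \tag{4}$$

Call $Q$ *$(H,r)$-small* if $\operatorname{diam}Q\le r$ and $\omega(Q)\le r\sqrt H$. Suppose $Y$ is a union of at most $e^H$ such sets, $H\ge 1$, and $S$ contains one point from each. Concentration and a union bound give

$$\omega(Y)\le\omega(S)+Cr\sqrt H. \tag{5}$$

Finally, normalization $y\mapsto y/\|y\|$ is $a^{-1}$-Lipschitz on $\{\|y\|\ge a\}$.

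### B. A Comparison Between ReLU and Linear Layers

A functional $\Psi$ of bounded functions $X:Q\to\mathbb R$ is *submodular* if

$$\Psi(X\vee X')+\Psi(X\wedge X')\le\Psi(X)+\Psi(X').$$

***Example** 1:* The functionals $\sup X$ and $-\inf X$ are submodular, and so is their sum $\operatorname{osc}X$. The oscillations of $X\vee X'$ and $X\wedge X'$ are also each at most $\operatorname{osc}X\vee\operatorname{osc}X'$. By convexity, $(\operatorname{osc}X)^q$ is therefore submodular for every $q\ge1$.

***Example** 2:* The indicator that $X$ takes both positive and negative values is submodular. If one of $X\vee X'$ and $X\wedge X'$ takes both signs, then so does one of $X$ and $X'$. If both do, then so do both $X$ and $X'$.

Let $\chi=(\frac2m\sum_{i=1}^mb_i\xi_i^2)^{1/2}$, where the $b_i$ are uniform on $\{0,1\}$, the $\xi_i$ are standard Gaussian, and all are independent. Then $\mathbb E\chi^2=1$ and $\mathbb E|\chi-1|\le C/\sqrt m$. Since $\chi^q\le e^{q(\chi^2-1)/2}$, we also have $\mathbb E\chi^q\le e^{Cq^2/m}$ for $0\le q\le m/4$.

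***Lemma** 1: Let $\Psi$ be submodular, and let $\gamma$ be independent of $G$ and $\chi$. Provided the expectations involved are finite,*

$$\mathbb E\,\Psi\big((\gamma^\top G(y))_{y\in Q}\big)\le\mathbb E\,\Psi\big((\chi\gamma^\top y)_{y\in Q}\big).$$

*Proof:* Consider neuron $i$. Put $a=\sqrt{2/m}\,|\gamma_i|$ and $z(y)=w_i^\top y$, and let $X$ be the sum of the contributions of the other neurons. By symmetry of $\gamma_i$ and $w_i$, the law of the contribution of neuron $i$ is an equal mixture of the laws of $az_+$ and $-az_-$. The functions $X+az_+$ and $X-az_-$ are the maximum and minimum of $X+az$ and $X$. Thus

$$\Psi(X+az_+)+\Psi(X-az_-)\le\Psi(X+az)+\Psi(X). \tag{6}$$

So replacing the contribution by $b_iaz$ does not decrease the expectation. Do this for $i=1,\dots,m$ in turn. The resulting process has the law of $\chi\gamma^\top y$. ∎

The first consequence is that small sets stay small, however complicated they are at fine scales.

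***Lemma** 2: Let $K\ge1$, $\sqrt K\le H\le m/4$, and $t\le Km/H$. If $Q$ is $(H,r)$-small, then $G^t(Q)$ is $(H,e^{C\sqrt K}r)$-small with probability at least $1-e^{-2H}$.*

*Proof:* Let $q=H/\sqrt K$, and let $O(Q)$ be the $L^q$ norm of $\sup_{x,y\in Q}\gamma^\top(x-y)$. By concentration,

$$2\omega(Q)\vee c\sqrt q\operatorname{diam}Q\le O(Q)\le2\omega(Q)+C\sqrt q\operatorname{diam}Q.$$

Lemma 1 and Example 1, applied $t$ times, give $\mathbb E\,O(G^tQ)^q\le e^{Cq^2t/m}O(Q)^q\le e^{CH}O(Q)^q$. By Markov's inequality, $O(G^tQ)\le e^{C\sqrt K}O(Q)$ with the stated probability. The two-sided bound on $O$ completes the proof. ∎

The second consequence comes from measuring the slack in (6).

***Lemma** 3: Let $S$ consist of at most $e^H$ unit vectors. Put $\omega=\omega(S)$ and $D=\operatorname{diam}S$, and assume $\beta D\le c\sqrt m$. Then*

$$\mathbb EF_\beta(GS)\le F_\beta(S)+\frac{C\omega}{\sqrt m}-\frac{c\,\omega^{3/2}}{\sqrt\beta}\,\mathbb 1(\omega\ge4H/\beta), \tag{7}$$

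$$\|F_\beta(GS)-\mathbb EF_\beta(GS)\|_{L^{10}}\le C\beta D^2/\sqrt m. \tag{8}$$

*Proof:* Follow the proof of Lemma 1 with $\Psi(X)=\beta^{-1}\log\sum_ye^{\beta X(y)}$. Let $\langle\cdot\rangle$ denote the average over independent points $x,y\in S$, drawn with probabilities proportional to $e^{\beta X}$. Put $\zeta=\beta az$, $P=\langle e^{\zeta_+}\rangle$, and $R=\langle e^{-\zeta_-}\rangle$. Since $\langle e^\zeta\rangle=P+R-1$, the right side of (6) minus the left side equals

$$\frac1\beta\log\Big(1+\frac{(P-1)(1-R)}{PR}\Big)\ge\frac c\beta\langle\zeta_+\wedge1\rangle\langle\zeta_-\wedge1\rangle.$$

Here we used $1-1/P\ge\frac12\langle\zeta_+\wedge1\rangle$ and $1-R\ge\frac12\langle\zeta_-\wedge1\rangle$.

For unit vectors at distance $\delta$, the variables $z(x)+z(y)$ and $z(x)-z(y)$ are independent. It follows that $z(x)\ge\delta/2$, $z(y)\le-\delta/2$, and $|\gamma_i|\ge1$ hold together with probability at least $c\delta$. So replacing neuron $i$ increases $\mathbb E\Psi$ by at least

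$$\frac{c\beta}{m}\,\mathbb E\langle\|x-y\|^3\rangle. \tag{9}$$

Suppose $\omega\ge4H/\beta$, and consider one of the last $\lfloor m/16\rfloor$ replacements. There $X=X'+s\tilde\gamma^\top y$, where $X'$ is a sum of at most $m/16$ ReLU terms and $\tilde\gamma$ is standard Gaussian. The objects $X',s,\tilde\gamma$ are independent, with $\mathbb Es\ge0.9$ and $\mathbb Es^6\le C$.

Since $X'$ has mean zero, $\mathbb E\Psi(X)\ge\mathbb E\max X\ge0.9\omega$. The proof of Lemma 1 gives $\mathbb E\max X'\le\omega/4$, so $\mathbb E\Psi(X')\le\omega/2$. Convexity of $\Psi$, Gaussian integration by parts, and Hölder's inequality now give

$$0.4\,\omega\le\mathbb E\langle s\tilde\gamma^\top y\rangle=\frac\beta2\mathbb E\big[s^2\langle\|x-y\|^2\rangle\big]\le C\beta\big(\mathbb E\langle\|x-y\|^3\rangle\big)^{2/3}.$$

Summing (9) over these replacements gives the last term of (7). After all replacements, the expectation is $\mathbb EF_\beta(\chi S)$. This is at most $F_\beta(S)+C\omega/\sqrt m$, because $s\mapsto F_\beta(sS)$ is $\omega$-Lipschitz. This proves (7).

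For (8), let $F^i$ be the value of $F_\beta(GS)$ when neuron $i$ is deleted, and let $\langle\cdot\rangle_i$ be the corresponding average. Fix $y_0\in S$. Jensen's inequality in $\gamma_i$ gives

$$0\le F_\beta(GS)-F^i\le\beta^{-1}\mathbb E_\gamma\big\langle e^{\beta^2(w_i^\top(y-y_0))^2/m}-1\big\rangle_i.$$

The weights of this average do not depend on $w_i$, so the right side has $L^{10}$ norm at most $C\beta D^2/m$. Since $F^i$ does not depend on $w_i$, the same bound holds for the increments of the martingale that reveals the rows one at a time. Burkholder's inequality gives (8). ∎

### C. Intermediate Results on Several Layers

The next lemma is a large-deviation form of the known law for the angle between two inputs [9], [10], [12].

***Lemma** 4: Let $x\ne y$ be unit vectors, and let $\delta_t$ be the distance between the normalizations of $G^t(x)$ and $G^t(y)$. Let $t\ge1$ and $0<\epsilon\le1$. With probability at least $1-Cte^{-c\epsilon^2m/t}$, both images are nonzero and*

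$$1/\delta_t=e^s(1/\delta_0+at),$$

*where $|s|\le2\epsilon$, $c\le a\le C$, and $|a-\frac1{3\pi}|\le C\log(2t)/t$.*

*Proof:* Consider one layer, and write $\delta=\delta_0$. Set

$$Z_1=\|Gx\|^2,\quad Z_2=\|Gy\|^2,\quad Z_3=\frac{\|Gx-Gy\|^2}{\delta^2},\quad Z_4=\frac{Z_1-Z_2}{\delta}.$$

Each is an average of $m$ independent variables with uniformly subexponential tails. Their means are $1,1,\mu(\delta),0$. If $\theta$ is the angle between $x$ and $y$, the arc-cosine formula [8] gives

$$\mu(\delta)=1-\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}=1-\frac{2\delta}{3\pi}+O(\delta^2),$$

and $c\le\mu(\delta)\le1-c\delta$. Also,

$$\frac{\delta_1^2}{\delta^2}=\frac{Z_3-Z_4^2/(\sqrt{Z_1}+\sqrt{Z_2})^2}{\sqrt{Z_1Z_2}}.$$

The event $\|Z-\mathbb EZ\|\le c$ fails with probability at most $Ce^{-cm}$. On this event, Taylor expansion gives $\delta_1=\delta\sqrt{\mu(\delta)}\,e^\nu$, where $\nu$ is a linear function of $Z-\mathbb EZ$ plus $O(\|Z-\mathbb EZ\|^2)$. Set $\nu=0$ off the event. By Bernstein's inequality, $\nu$ is subgaussian with variance proxy $C/m$, and $|\mathbb E\nu|\le C/m$.

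Apply this at each layer, stopping if the event fails. Let $M_j$ be the sum of the first $j$ values of $\nu$. The maximal inequality for subgaussian martingales shows that, with the stated probability, no stop occurs and $\max_{j\le t}|M_j|\le\epsilon$. Then

$$\frac{e^{M_{j+1}}}{\delta_{j+1}}-\frac{e^{M_j}}{\delta_j}=e^{M_j}a_j,\qquad a_j=\frac{\mu(\delta_j)^{-1/2}-1}{\delta_j}\in[c,C].$$

Summing gives $\delta_j\le C/(j+1)$. Since $a_j=\frac1{3\pi}+O(\delta_j)$, summing again proves the claim. ∎

For an input $y$, let $J_y$ be the linear map obtained from $G^t$ by freezing every neuron in the state, active or inactive, that it has at $y$.

***Lemma** 5: For each $K\ge1$ there is $c_K>0$ with the following property. Let $x,y$ be unit vectors with $\|x-y\|\le r$. Assume $1\le t\le Km/H$, $H\le c_Km$, and $rt\le c_K$. With probability at least $1-e^{-3H}$, either $\|G^j(y)\|<1/2$ for some $j\le t$, or*

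$$\|G^t(x)-J_yx\|\le r/160.$$

*Proof:* After $j$ layers, let $x_j,y_j$ be the two images and let $\Delta_j=x_j-y_j$. Let $R_j$ be $x_j$ minus the image of $x$ under the frozen layers. Put $V_j=\|R_j\|^2+\kappa\|\Delta_j\|^2$, where $\kappa\in(0,1)$ is chosen below. Stop when $\|y_j\|<1/2$ or $\|\Delta_j\|>\kappa/t$.

Condition on the first $j$ layers, before the stop. If $V_j=0$, it stays zero. Otherwise, write $V_{j+1}/V_j=\frac2m\sum_i\xi(w_i)$. Let $E$ be the cone of rows $w$ for which $w^\top x_j$ and $w^\top y_j$ have different signs. Its probability is at most $C\kappa/t$. Off $E$, the function $\xi$ equals

$$\xi_0=\mathbb 1(w^\top y_j>0)\big((w^\top R_j)^2+\kappa(w^\top\Delta_j)^2\big)/V_j.$$

By symmetry, $\mathbb E\xi_0=1/2$. Let $\bar w$ be the projection of $w$ onto the span of $x_j,y_j,R_j$. Then $\xi_0\le\|\bar w\|^2$, $\xi\le5\|\bar w\|^2/\kappa$, and $\|\bar w\|$ is independent of $E$. Thus, for $0\le s\le c\kappa$,

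$$\mathbb Ee^{2s\xi}\le1+s+Cs^2+Cs/t.$$

Take $q=H/\sqrt K$ and $s=q/m$, which is allowed if $c_K\le c\kappa$. Since $v^q\le e^{q(v-1)}$,

$$\mathbb E[(V_{j+1}/V_j)^q]\le e^{Cq^2/m+Cq/t}.$$

By the supermartingale maximal inequality, with probability at least $1-e^{-3H}$ we have $V_j\le e^{C_1\sqrt K}\kappa r^2$ for all $j\le t$, up to and including the stop. Here $C_1$ is absolute.

Choose $\kappa=160^{-2}e^{-C_1\sqrt K}$. Then $\|R_j\|\le r/160$ and $\|\Delta_j\|\le e^{C_1\sqrt K/2}r$. For small $c_K$, the latter is at most $\kappa/t$. So only the condition on $\|y_j\|$ can cause a stop. ∎

The next lemma shows that frozen layers merge points. It uses the intrinsic volumes $\mathsf V_j$ of a compact convex set $P$. These satisfy $\mathsf V_1=\sqrt{2\pi}\,\omega$, $\mathsf V_j\le\mathsf V_1^j/j!$, and

$$\sum_{j\ge0}\mathsf V_j(P)=\int e^{-\pi\operatorname{dist}(z,P)^2}dz. \tag{10}$$

By Hadwiger's theorem, every continuous, motion-invariant valuation that is homogeneous of degree $j$ is a multiple of $\mathsf V_j$. See [16], [19], [20].

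***Lemma** 6: Let $H\ge K\ge3$ and $t\ge Km/H$, and fix $y$. Let $S$ have at most $e^{2H}$ points, with $\omega(S)\le Br\sqrt H$. The least number $N$ of balls of radius $r$ that cover $J_yS$ satisfies*

$$\mathbb EN\le\exp\big(C(B+\log^2K)H/K\big).$$

*Proof:* At a nonzero input, the state of neuron $i$ is independent of $w_iw_i^\top$. So, up to the signs of its rows, a frozen layer has the law of $M=\sqrt{2/m}\operatorname{diag}(b_i)W$. At a zero input, it is zero.

By Hadwiger's theorem, $\mathbb E\mathsf V_j(MP)=\lambda_j\mathsf V_j(P)$ for a constant $\lambda_j$. Let $M_j$ consist of $j$ columns of $M$. Taking $P$ to be a unit $j$-cube and using the Cauchy–Binet formula gives

$$\lambda_j^2\le\mathbb E\det(M_j^\top M_j)=\prod_{i=0}^{j-1}(1-i/m)\le e^{-j(j-1)/(2m)}.$$

Iterating, $\mathbb E\mathsf V_j(J_yP)\le e^{-Kj(j-1)/(4H)}\mathsf V_j(P)$.

Let $P$ be the convex hull of $(2\sqrt H/r)S$. Then $J_yP$ contains $N$ points $z_i$ at mutual distances at least $2\sqrt H$. The density $e^{-\pi\|z-z_i\|^2}$ puts mass at least $1-Ne^{-\pi H}\ge1/2$ on the Voronoi cell of $z_i$. So (10) gives $N\le2\sum_j\mathsf V_j(J_yP)$.

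For $s\ge0$, we have $Kj(j-1)/(4H)\ge s(j-1)-s^2H/K$. Therefore

$$\mathbb EN\le2e^{s+s^2H/K}\sum_j\frac{(CBHe^{-s})^j}{j!}.$$

Take $s=\log K$. ∎

Let $Y_\ell$ be the set of normalizations of the nonzero vectors $h_\ell(x)$, $x\in\mathbb R^n$. By homogeneity, $Y_\ell$ is the normalized image of $Y_k$ under layers $k+1,\dots,\ell$. The last lemma of this subsection is a version of the region count in [21].

***Lemma** 7: W.h.p., for all $\ell\le m^{2/5}$, the set $Y_\ell$ lies in a union of at most $m^{3d}$ subspaces of dimension at most $d$. On this event, $\omega(Y_\ell)\le C\sqrt{d\log m}$, and for $r\le1$ the set $Y_\ell$ has a partition into at most $m^{3d}(5/r)^d$ sets of diameter at most $r$.*

*Proof:* Fix a sign pattern for the $m\ell$ neurons and freeze them accordingly. Their pre-activations become linear forms on $\mathbb R^d$. Negating the incoming and outgoing weights of one neuron preserves the law of the weights and negates only that neuron's form.

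Any $m\ell$ linear forms realize at most $(m\ell+1)^d\le m^{2d}$ strict sign patterns. So the chosen pattern occurs with probability at most $2^{-m\ell}m^{2d}$, and the expected number of strict patterns of the network is at most $m^{2d}$.

Almost surely, every input with $h_\ell(x)\ne0$ is a limit of inputs with strict patterns. Each pattern contributes one subspace. Markov's inequality and a union bound over $\ell$ prove the first claim. The others follow from (5) and the volume bound for covering a sphere. ∎

### D. The Width of the Range

***Proposition** 1: Assume (2). There is an absolute constant $A$ such that, w.h.p., for all $1\le\ell\le m^{2/5}$,*

$$\omega(Y_\ell)\le A\sqrt{m/\ell^3},\qquad\operatorname{diam}Y_\ell\le CA/\ell,$$

*and $\|G_\ell\circ\cdots\circ G_{k+1}(y)\|\ge1/2$ for all $0\le k<\ell$ and $y\in Y_k$.*

The proof couples two effects. Lemmas 2, 5, and 6 keep the number of distinguishable points small. Lemma 3 then forces the width to decrease.

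*Proof:* We will fix large absolute constants $K,p,\Lambda,\Gamma,A$, in this order. Set

$$\ell_0=\Big(\frac m{d\log m}\Big)^{1/4},\qquad u_\ell=A\sqrt{\frac m{\ell^3}},\qquad H_\ell=\Lambda(u_\ell m)^{2/3}=\frac{\Lambda A^{2/3}m}\ell,$$

$$\rho_\ell(H)=C_0u_\ell H^{-1/2}\min\{1,(H_\ell/H)^p\}.$$

By (2), $\ell_0\to\infty$. On the event of Lemma 7, we prove by induction on $\ell$ that:

- **(a)** $\omega(Y_\ell)\le u_\ell$.
- **(b)** For every integer $H\ge1$, $Y_\ell$ has a partition into at most $e^H$ sets of diameter at most $\rho_\ell(H)$. We call it the partition at level $H$.
- **(c)** $\operatorname{diam}Y_\ell\le CA/\ell$.

The lemmas are applied conditionally on earlier layers, where these claims are already known. For each $\ell$, the events discarded below have total probability $O(m^{-1/2})$, which suffices. All $o(\cdot)$ terms are uniform in $\ell$.

*Step 1: Norms.* By (4), (a), and Lemma 7, we may assume for $j<\ell$ that $\|G_{j+1}(y)\|\ge1-\eta_j$ on $Y_j$. Here, with $u_0=\infty$,

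$$\eta_j=C\big(\min\{u_j,\sqrt{d\log m}\}+\log m\big)/\sqrt m.$$

Splitting the sum at $\ell_0$ gives

$$\sum_{j\le m^{2/5}}\eta_j\le C\big(\ell_0^{-1}+A\ell_0^{-1/2}+m^{-1/10}\log m\big)=o(1). \tag{11}$$

This proves the claim about norms. In particular, normalization after any block of these layers is 2-Lipschitz.

*Step 2: Diameter.* Claim (c) is trivial for $\ell=1$. Otherwise, let $t=\lfloor\ell/2\rfloor$ and $H=cm/t$, with $c$ small. By (a) and (G1), $Y_{\ell-t}$ is a union of at most $e^H$ sets that are $(H,CA/\ell)$-small. By Lemma 2, all their normalized images in $Y_\ell$ have diameter at most $CA/\ell$.

Choose one point from each set. Lemma 4 with $\epsilon=1$, and a union bound over pairs, put the normalized images of these points within $C/t$ of each other. This proves (c), with failure probability $O(e^{-cm^{3/5}})$.

*Step 3: Partitions at levels $H>H_\ell$.* We first record a consequence of the induction hypothesis. If $k<\ell$ and $(\ell-k)/\ell$ is small in terms of $p$, then $\rho_k\le2\rho_\ell$. For integers $h\ge H_\ell/2$, summing the geometric series in (G2) then shows that

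$$\text{the level-$h$ sets of $Y_k$ are $(h,C\rho_\ell(h))$-small.} \tag{12}$$

The constant $C$ does not depend on $p\ge1$.

If $H\ge m/\ell_0$, then $H/d\gg\log m+\log H$. In this case (b) follows from Lemma 7 with $r=e^{-H/(2d)}\le\rho_\ell(H)$.

So assume $H_\ell<H<m/\ell_0$. Put $t=\lceil Km/H\rceil$, $k=\ell-t$, and $r=\rho_\ell(H)$. Since $t/\ell\le2KA^{-2/3}$, (12) applies when $A$ is large.

Take a *fine* partition of $Y_k$ at level $2H$ and a *coarse* partition at level $h=\lfloor(1-1/p)H\rfloor$. For $p\ge4$,

$$\rho_\ell(2H)\le2^{-p}r,\qquad\rho_\ell(h)\le4r.$$

Let $S$ contain one point from each fine set, and choose a point $y_Q$ in each coarse set $Q$. Let $G^t$ denote layers $k+1,\dots,\ell$. The following three statements hold except with probability $O(e^{-H/(2p)})$.

1. By (12) and Lemma 2, the image of every fine set has diameter at most $e^{C\sqrt K}2^{-p}r$. Choose $p=\lceil C_2\sqrt K\rceil$, with $C_2$ absolute, so that this is at most $r/20$.

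2. Coarse sets have diameter at most $8r$. Also $H=o(m)$ and $rt\le2C_0K\Lambda^{-3/2}$. If $\Lambda$ is large in terms of $K$, Lemma 5 and Step 1 give $\|G^t(x)-J_{y_Q}x\|\le r/20$ for all $Q$ and all $x\in S\cap Q$.

3. By (12) and Lemma 6, each $J_{y_Q}(S\cap Q)$ is covered by $N_Q$ balls of radius $r/20$, where
$$\mathbb E\sum_QN_Q\le e^{h+CH(\log^2K)/K}\le e^{H-H/(2p)}.$$
The last inequality holds for large $K$, because $p=O(\sqrt K)$. By Markov's inequality, $\sum_QN_Q\le e^H$.

Thus $G^t(Y_k)$ is covered by at most $e^H$ balls of radius $3r/20$. Normalizing gives (b) at level $H$. There are at most $m$ such levels and each exceeds $m^{3/5}$, so their total failure probability is negligible.

*Step 4: Width.* For $\ell\le\ell_0$, Lemma 7 gives (a). Assume $\ell>\ell_0$, write $u=u_\ell$, and put

$$H=\lceil\Gamma(um)^{2/3}\rceil,\qquad t=\lfloor m/H\rfloor,\qquad k=\ell-t.$$

Then $t\to\infty$ and $t/\ell\le A^{-2/3}$. Let $S_k$ contain one point from each level-$H$ set of $Y_k$, and let $S_j$ be its normalized image in $Y_j$. By (12), Lemma 2, and (5), for $\Gamma\ge\Lambda$,

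$$\omega(Y_\ell)\le\omega(S_\ell)+C_3(\Lambda/\Gamma)^4u, \tag{13}$$

except with probability $e^{-H}$.

Set $\beta=H/(\delta u)$, where the constant $\delta\le1/16$ is chosen below. Initially, $F_\beta(S_k)\le u_k+\delta u$. We have $\beta=O(\sqrt{m\ell})$, and (c) gives $\operatorname{diam}S_j=O(1/\ell)$ for $k\le j<\ell$. Since $\ell>\ell_0\to\infty$, Lemma 3 applies at each of these layers.

Whenever $F_\beta(S_j)\ge u/2$, we have $\omega(S_j)\ge u/4\ge4H/\beta$. The last term of (7) then has magnitude at least $cu^2\sqrt{\delta/H}$. Multiplied by $t$, this is at least $c_1\sqrt\delta\,\Gamma^{-3/2}u$, with $c_1\le1$ absolute. Choose $\delta=c_1^2\Gamma^{-3}/16$, so that this total equals $4\delta u$.

Three errors accumulate over the $t$ layers:

- The terms $C\omega/\sqrt m$ in (7) sum to $o(u)$.
- By (8), the sum of the absolute deviations from the conditional means has $L^{10}$ norm $O(um^{-1/10})$. So it is at most $um^{-1/20}$, except with probability $O(m^{-1/2})$.
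- By (G1), normalization multiplies $F_\beta$ by at most $(1-\eta_j)^{-1}$. By (11), the total effect is $o(u)$.

Either $F_\beta(S_j)$ falls below $u/2$ at some layer, or the decrease occurs at every layer. Hence

$$\omega(S_\ell)\le F_\beta(S_\ell)\le\max\{u/2,\;u_k-3\delta u\}+o(u).$$

Choose $\Gamma$ so that $C_3(\Lambda/\Gamma)^4\le\delta$. This is possible because $\delta$ has order $\Gamma^{-3}$. Then choose $A$ so that $u_k\le(1+\delta)u$ and the earlier requirements on $A$ hold. Now (13) gives (a). Finally, (a) and (G1) give (b) at the remaining levels $H\le H_\ell$. ∎

For sets with few distinguishable points, the two-point estimate determines the width.

***Proposition** 2: Assume (2), $1\le L\le m^{2/5}$, and $1\ll H\le cm/L$. Let $U\subset Y_0$ be deterministic, with normalized image $U_L\subset Y_L$. Each of the following holds w.h.p.*

1. *If $U$ is a union of at most $e^H$ sets that are $(H,r)$-small, with $r\le1/L$, then $\omega(U_L)\le C\sqrt H/L$.*
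2. *If $U$ contains at least $e^H$ points at mutual distances at least $r\ge1/(8L)$, then $\omega(U_L)\ge c\sqrt H/L$.*

*Suppose also that $L\to\infty$ and $H\ll m/L$. If $rL\to0$ in part 1, or $rL\to\infty$ in part 2, then the constant in that part can be replaced by $3\pi+o(1)$.*

*Proof:* In part 1, let $S$ contain one point from each small set. In part 2, let $S$ consist of $\lceil e^H\rceil$ separated points. Apply Lemma 4 with $\epsilon=1$ to all pairs in $S$. Their final distances are at most $C/L$, and in part 2 they are at least $c/L$.

Under the additional assumptions, take instead $\epsilon\to0$ with $\epsilon^2m/L\gg H+\log m$. These bounds become $(3\pi+o(1))/L$.

Now (G1) proves part 2. For part 1, use (G1) and (5), noting that Lemma 2 and the norm bound in Proposition 1 make the normalized images of the small sets $(H,Cr)$-small. ∎

***Theorem** 1: Assume (2) and $1\le L\le m^{2/5}$. Put $H_*=\min\{n\log(2L),\,m/L\}$. W.h.p.,*

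$$c\sqrt{H_*}/L\le\omega(Y_L)\le C\sqrt{H_*}/L.$$

*If also $L\to\infty$ and $n\log L\ll m/L$, then w.h.p.*

$$\omega(Y_L)=(3\pi+o(1))\sqrt{n\log L}/L.$$

*Proof:* Let $r=1/(L\log(3L))$ and $H=d\log(5/r)$. The set $Y_0$ has a partition into at most $e^H$ sets of diameter at most $r$. These lie in $\mathbb R^d$, so they are $(H,r)$-small. If $H\le cm/L$, Proposition 2 gives both upper bounds. Otherwise $m/L\le CH_*$, and Proposition 1 applies.

For $r\le1$, the unit ball of $\mathbb R^n$ contains at least $r^{-n}$ points at mutual distances at least $r$. Their images in $Y_0$ are $r/4$-separated. Apply Proposition 2 with $r=1/(2L)$ and $H=cH_*$ for the first lower bound. For the second, take $r=(\log L)/L$ and $H=n\log(1/r)$. ∎

### E. The Threshold for Linear Independence

Write $g_i=\sqrt{2/m}\,(\gamma_i^\top h_L)_+$, where $\gamma_i^\top$ now denotes row $i$ of $W_{L+1}$. Two short lemmas connect width to independence.

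***Lemma** 8: Let $Q$ be a nonempty set of unit vectors, independent of the $\gamma_i$, and fix $\epsilon\in(0,1)$.*

1. *If $\omega(Q)^2\ge(2+\epsilon)\log m$, then w.h.p. every $\gamma_i^\top y$ takes both signs on $Q$.*
2. *If $\omega(Q)^2\le(2-\epsilon)\log m$ and $\operatorname{diam}Q\to0$, then w.h.p. some $\gamma_i^\top y$ is nonpositive throughout $Q$.*
3. *If $\operatorname{diam}Q\le1$, then $\gamma^\top y$ takes both signs on $Q$ with probability at most $C\omega(Q)$.*

*Proof:* Concentration gives $\mathbb P(\sup_Q\gamma^\top y\le0)\le e^{-\omega(Q)^2/2}$. Symmetry and a union bound prove part 1.

Fix $y_0\in Q$ and write $\gamma=Zy_0+\gamma_\perp$, with $\gamma_\perp$ orthogonal to $y_0$. On $Q$, we have $y_0^\top y\ge1-(\operatorname{diam}Q)^2/2$. The variable $M=\sup_Q\gamma_\perp^\top y$ is nonnegative, independent of $Z$, and has mean at most $\omega(Q)$.

In part 2, Markov's inequality gives $M\le\sqrt{(2-\epsilon/2)\log m}$ with probability bounded away from zero. Independently, $Z\le-\sqrt{(2-\epsilon/4)\log m}$ with probability $m^{-1+\epsilon/8-o(1)}$. Together these imply $\sup_Q\gamma^\top y\le0$. W.h.p., this happens for one of the $m$ independent rows.

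In part 3, a sign change requires $|Z|\le2\sup_Q|\gamma_\perp^\top y|$. The right side has mean at most $4\omega(Q)$, and $Z$ has bounded density. ∎

The next lemma is the familiar argument that distinct kinks cannot cancel; compare [4].

***Lemma** 9: Condition on $h_L$, and fix a polygonal path on which $h_L\ne0$. Almost surely, the functions $g_i$ for which $\gamma_i^\top h_L$ takes both signs on the path are linearly independent on it.*

*Proof:* Along the path, $h_L$ is piecewise affine with finitely many breakpoints, including the endpoints. Almost surely, no $\gamma_i^\top h_L$ vanishes at a breakpoint, so each has finitely many zeros. By independence of the rows, almost surely no two share a zero. At a zero of $\gamma_i^\top h_L$, the function $g_i$ has a kink, while all the others are locally affine. So its coefficient in any vanishing linear combination is zero. ∎

***Theorem** 2: Consider the network (1) under assumption (2). Let $L_*=\min\{L_1,L_2\}$, with $L_1,L_2$ from (3). There are absolute constants $c,C>0$ such that:*

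1. *If $L\le cL_*$, then w.h.p. $g_1,\dots,g_m$ are linearly independent.*
2. *If $L\ge CL_*$, then w.h.p. some $g_i$ vanishes on all of $\mathbb R^n$.*
3. *If $L_1\ll L_2$, then parts 1 and 2 hold with $c=1-\epsilon$ and $C=1+\epsilon$, for every fixed $\epsilon\in(0,1)$.*
4. *If $L\gg\min\{\sqrt{n\log n},\,m^{1/3}\}$, then w.h.p. at least $(1/2-o(1))m$ of the $g_i$ vanish on all of $\mathbb R^n$.*

*Proof:* First assume $L\le m^{2/5}$. The quantity

$$H_*/L^2=\min\{n\log(2L)/L^2,\;m/L^3\}$$

decreases in $L$. By (2), $L_*\to\infty$ and $\log L_1\sim\frac12\log(n/\log m)$.

If $L\le cL_*$ with $c$ small, Theorem 1 therefore gives $\omega(Y_L)^2\ge3\log m$ w.h.p. By Lemma 8, every $\gamma_i^\top h_L$ takes both signs. By continuity, they all do so on some polygonal path with rational vertices. There are countably many such paths, and Proposition 1 shows that w.h.p. $h_L$ never vanishes. Lemma 9 proves part 1.

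If $L\ge CL_*$ with $C$ large, then w.h.p. $\omega(Y_L)^2\le\log m$ and $\operatorname{diam}Y_L=O(1/L)$. Lemma 8 proves part 2.

For part 3, it remains to treat $L$ within a constant factor of $L_1$. There $nL\log L=O(L_1^3\log m)=o(m)$, so Theorem 1 gives

$$\omega(Y_L)^2=(2+o(1))(L_1/L)^2\log m.$$

The same two arguments apply.

For part 4, let $q_\ell$ be the probability, given $h_\ell$, that $\gamma^\top h_\ell$ takes both signs. Theorem 1 gives $\omega(Y_L)\to0$ in probability, so Lemma 8 gives $q_L\to0$ in probability. Given $h_L$, the functions $g_i$ are independent. By symmetry, each vanishes identically with probability at least $(1-q_L)/2$. The law of large numbers proves part 4.

Finally, suppose $L>k=\lfloor m^{2/5}\rfloor$. Lemma 1 and Example 2 show that $q_\ell$ is a supermartingale. Hence $\mathbb Eq_L\le\mathbb Eq_k\to0$, and the preceding argument proves parts 2 and 4. ∎

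*Remark 1:* Let $m=n^a$ with fixed $a>1$. If $a>3/2$, the threshold is sharp and asymptotic to $\frac{3\pi}2\sqrt{n/a}$. If $a\le3/2$, it has order $(m/\log m)^{1/3}$. So increasing $a$ raises the threshold below $3/2$, and lowers it above $3/2$.

*Remark 2:* Theorem 2 does not identify a sharp constant unless $L_1\ll L_2$. It also does not cover $n$ of order $m/\log m$ or larger, or nonzero biases after the first layer.

## III. Application to Persistence of Excitation in Control

### A. General Result

As in [1], consider the plant

$$\frac{dx_t}{dt}=f(x_t)+B(x_t)u_t+\Theta\Phi(x_t),$$

where $\Theta$ is unknown. A bounded trajectory is *persistently exciting* if there are $T,\alpha>0$ such that, for all $\tau\ge0$,

$$\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt\succeq\alpha I. \tag{14}$$

A continuous periodic trajectory satisfies (14) exactly when the $g_i$ are linearly independent on its orbit.

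***Corollary** 1: In the setting of Theorem 2, if $L\le cL_*$, then w.h.p. some periodic trajectory in $\mathbb R^n$ is persistently exciting. If $L\ge CL_*$, then w.h.p. no trajectory is.*

*Proof:* For the first claim, traverse the path from the proof of Theorem 2 back and forth. For the second, a neuron that vanishes identically gives a zero row in (14). ∎

The reference orbit is often dictated by the task, and so does not depend on the weights. Excitation then becomes expensive well before depth $L_*$.

***Theorem** 3: Assume (2) and $1\ll L\ll L_*$. Let $\lambda=2/(9\pi^2)$, and fix $0<\epsilon<\lambda$.*

1. *There is a deterministic closed polygonal path in the unit ball, of length at most $m^{(\lambda+\epsilon)L^2}$, whose periodic traversal is persistently exciting w.h.p.*
2. *For every deterministic path in $\mathbb R^n$ of length at most $m^{(\lambda-\epsilon)L^2}$, w.h.p. some $g_i$ vanishes on the whole path.*

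*Proof:* The assumption $L\ll L_*$ implies $L^2\log m\ll\min\{n\log L,\,m/L\}$.

For part 1, let $H=(\lambda+\epsilon/2)L^2\log m$. The unit ball contains $\lceil e^H\rceil$ points at mutual distances at least $L^{-1/2}$. Join them by a closed polygonal path, of length at most $2\lceil e^H\rceil$. Let $U$ be its image in $Y_0$. Proposition 2 gives

$$\omega(U_L)^2\ge(2+9\pi^2\epsilon/2-o(1))\log m.$$

Since w.h.p. $h_L$ never vanishes, Lemmas 8 and 9 show that the $g_i$ are independent on the path.

For part 2, let $H=(\lambda-\epsilon/2)L^2\log m$. The map $x\mapsto h_0(x)/\|h_0(x)\|$ is 1-Lipschitz. So the image $U$ of the path is a union of at most $e^H$ arcs of length at most $r=1/(L\log L)$. Each arc has diameter and width at most $r$. Proposition 2 gives

$$\omega(U_L)^2\le(2-9\pi^2\epsilon/2+o(1))\log m.$$

Proposition 1 gives $\operatorname{diam}U_L\to0$, and Lemma 8 completes the proof. ∎

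### B. Discussion on Reference Tracking

The map $\Phi$ is Lipschitz. So if $x_t-\hat x_t\to0$ for a bounded reference $\hat x_t$, the integrals in (14) along the two trajectories differ by a matrix tending to zero. As in Corollary 2 of [1], the state is eventually persistently exciting if the reference is. The same argument gives the converse. Under the assumptions of Theorem 3, a periodic reference of unit speed, chosen without the weights, therefore needs period at least $m^{(\lambda-o(1))L^2}$.

Using the weights removes this cost. From the path in Theorem 3, keep for each neuron one edge on which it has a kink, and join these edges inside the unit ball. The resulting closed path has length at most $4m$, and the proof of Lemma 9 shows that it is exciting w.h.p. Whether a given plant can track it is a separate question, and no lower bound on $\alpha$ is claimed.

## IV. Conclusion

For Gaussian ReLU networks with biases in the first layer only and $\log m\ll n\ll m/\log m$, the last hidden layer loses linear independence at a depth of order $\min\{L_1,L_2\}$. The threshold is sharp when $L_1\ll L_2$. Beyond it, with high probability no trajectory is persistently exciting for the full layer. Open problems include the constant in the $(m/\log m)^{1/3}$ regime, networks with width comparable to the input dimension, and biases in every layer.
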